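# The Exact Noise Level of the Differentially Private Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein distance can be made differentially private by adding Gaussian noise of variance $\sigma^2$ to $k$ random projections of $n$ records in $\mathbb R^d$. The best known guarantees require $d\sigma^2$ to be at least of order $k\log(1/\delta)/\varepsilon^2$. They protect the whole projected matrix, whereas the distance reads only its sorted columns. For bounded records and public directions, we determine the smallest noise that makes these columns $(\varepsilon,\delta)$-private, up to a factor $1+o(1)$ and in every dimension $d\ge2$. It is the larger of two explicit thresholds. In high dimension it satisfies

$$d\sigma^2\sim\max\Big\{\gamma(\gamma+1),\ \frac{2(1+\lambda)^2}{1+2\lambda}\Big\},\qquad \gamma=\frac{\log(k/\delta)}{\log n},\quad \lambda=\frac{2k\log(1/\delta)}{n\varepsilon^2}.$$

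Thus, for polynomially small $\delta\le 1/n$, a variance of order $1/d$ supports almost $n$ projections, and its exact value does not depend on $\varepsilon$. We also give a finite-sample guarantee.

## 1 Introduction

Training a generative model on sensitive records calls for a private way of comparing distributions. Rakotomamonjy and Ralaivola (2021) obtained one by adding Gaussian noise to the random projections of the sliced Wasserstein distance (SWD). Their main result bounds the privacy loss of the noisy projected matrix. Greenewald et al. (2024) stressed that the directions must count as part of the output, and proved a stronger bound. Since the noise blurs the distributions being compared, one wants to know how little of it is enough.

We answer this question for the information that the distance actually uses, namely the sorted projections. Sorting discards the identity of the records, so general results on shuffling lead one to expect a gain of order $n$, up to logarithmic factors. They do not give the noise level. Here the likelihood ratios are unbounded, their size varies with the direction, and each column may contain its own rare, revealing entry. For a wide range of $k$, these rare entries determine the answer.

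We make three contributions: i) we find the minimal noise, including its leading constant, through matching upper and lower bounds (Theorem 1); ii) we show that in high dimension it changes regime when $k$ is of order $n/\log n$, for polynomially small $\delta$ (Corollary 1); iii) we prove a finite-sample bound in which the earlier squared sensitivity is essentially replaced by $k/(nd)$ (Proposition 2). No analysis of the unsorted release can achieve this (Proposition 1).

**Outline.** Section 2 sets up the problem and Section 3 contains the results. Section 4 explains their use in distribution matching. Section 5 discusses earlier work, and Section 6 gives a numerical example. The longer proofs are in the appendix.

## 2 Problem Statement and Background

### 2.1 The Mechanism and Its Known Guarantees

Let $n,d\ge2$. The rows of the dataset $X\in\mathbb R^{n\times d}$ lie in $\mathcal X=\{x:\|x\|\le1/2\}$. This is the normalization of Algorithm 2 in Rakotomamonjy and Ralaivola (2021), and we assume that it is enforced record by record. Let $U\in\mathbb R^{d\times k}$ have independent uniform unit columns, and let $V\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,\sigma^2)$ entries. Put

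$$\mathcal M(X)=XU+V,\qquad \mathcal S(X)=\big(U,\ \operatorname{sort}\mathcal M(X)\big),$$

where each column is sorted separately. Proposition 2 of that paper states that $\mathcal M$ is $(\varepsilon,\delta)$-private, for any $\alpha>1$, with

$$\varepsilon=\frac{\alpha\,w(k,\delta/2)}{2\sigma^2}+\frac{\log(2/\delta)}{\alpha-1},\qquad w(k,\delta)=\frac kd+\frac23\log\frac1\delta+\frac2d\sqrt{k\frac{d-1}{d+2}\log\frac1\delta}.\tag{1}$$

For public directions drawn from $\mathcal N(0,I/d)$ and $\alpha(\alpha-1)<d\sigma^2$, Theorem 1 of Greenewald et al. (2024) gives

$$\varepsilon=\frac{\alpha k}{2\big(d\sigma^2-\alpha(\alpha-1)\big)}+\frac{\log(1/\delta)}{\alpha-1}.\tag{2}$$

Both bounds force $d\sigma^2\ge 2k\log(1/\delta)/\varepsilon^2$.

Throughout, $u$ is a uniform unit vector, $Y=u_1^2\sim B(\frac12,\frac{d-1}2)$, and $Z$ is an independent standard normal variable with tail function $\bar\Phi$. Define

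$$\Psi(t)=\mathbb Ee^{tY}-1,\qquad J(y)=-\tfrac{d-1}2\log(1-y),$$

with $J=+\infty$ on $[1,\infty)$. The power series of $\Psi$ and the formula $\mathbb EY^r=(2r-1)!!/\prod_{i<r}(d+2i)$ give

$$\Psi(ct)\ge c\Psi(t)\quad(c\ge1,\ t\ge0),\qquad \Psi(t)\le(1-2t/d)^{-1/2}-1\quad(0\le t<d/2).\tag{3}$$

Appendix A.1 shows that, for an absolute constant $c_0>0$,

$$\frac{c_0\,e^{-J(y)}}{\sqrt{1+J(y)}}\le\mathbb P(Y\ge y)\le e^{-J(y)}\qquad(0\le y<1).\tag{4}$$

### 2.2 Differential Privacy (DP)

**Definition 1.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(X')\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(X)\in O)+\delta$ for every event $O$ and all datasets $X,X'$ that differ in one row.

We write $\sigma_*$ for the infimum of the values of $\sigma$ at which $\mathcal S$ is $(\varepsilon,\delta)$-DP. Adding more noise and sorting again is post-processing, so privacy is monotone in $\sigma$.

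We use the following standard form of approximate Rényi accounting (Bun and Steinke, 2016; Mironov, 2017).

**Lemma 1.** *Let $P'\ll P$ be probability measures, let $0\le f\le dP'/dP$, and let $\alpha>1$. For every event $O$,*

$$P'^{\otimes k}(O)\le e^\varepsilon P^{\otimes k}(O)+k(1-\mathbb E_Pf)+e^{-(\alpha-1)\varepsilon}(\mathbb E_Pf^\alpha)^k.$$

*Proof.* Put $F=f^{\otimes k}$. The measure $P'^{\otimes k}-F\,P^{\otimes k}$ is nonnegative, with mass at most $k(1-\mathbb E_Pf)$. Now use $F\le e^\varepsilon+e^{-(\alpha-1)\varepsilon}F^\alpha$. ∎

### 2.3 Sliced Wasserstein Distance

Let $Q\in\mathbb R^{n\times k}$ contain the noisy projections of a public sample. The private SWD of order $q$, raised to the power $q$, is

$$\frac1{kn}\sum_{j=1}^k\sum_{i=1}^n\big|(\operatorname{sort}Q)_{ij}-(\operatorname{sort}\mathcal M(X))_{ij}\big|^q.\tag{5}$$

It can be computed from $\mathcal S(X)$. Conversely, as a function of $Q$, it vanishes exactly when $\operatorname{sort}Q=\operatorname{sort}\mathcal M(X)$. Releasing $\mathcal S(X)$ is therefore equivalent to releasing the directions and the loss function.

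## 3 Privacy of Sorted Random Projections

### 3.1 The Limit of the Unsorted Analysis

We first record what can be obtained when the rows keep their labels. Let $G(\mu)=\bar\Phi(\varepsilon/\mu-\mu/2)-e^\varepsilon\bar\Phi(\varepsilon/\mu+\mu/2)$. This increasing function is the exact $\delta$ of a Gaussian shift of $\mu$ standard deviations (Balle and Wang, 2018).

**Proposition 1.** *The release $(U,\mathcal M(X))$ is $(\varepsilon,\delta)$-DP if and only if $\delta\ge\mathbb E\,G(\sqrt H/\sigma)$, where $H$ is a sum of $k$ independent copies of $Y$.*

*Proof.* Suppose that one row changes by $z$. Given $U$, the output undergoes a Gaussian shift of $\|z^\top U\|/\sigma$ standard deviations. Since $U$ is public, the exact $\delta$ is the average of the conditional ones. Finally, $\|z^\top U\|^2$ has the law of $\|z\|^2H$, and the worst case is $\|z\|=1$. ∎

The Paley–Zygmund inequality gives $\mathbb P(H\ge k/(2d))\ge1/12$. Also, $\log G(\mu)\sim-\varepsilon^2/(2\mu^2)$ as $\mu\to0$. Hence, as $\delta\to0$, the unsorted release needs $d\sigma^2\ge(1-o(1))\,k\log(1/\delta)/\varepsilon^2$.

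### 3.2 Divergence of One Sorted Projection

Let $\phi_a$ be the density of $\mathcal N(a,1)$, and set

$$v(a,a';b)=\int\frac{(\phi_a-\phi_{a'})^2}{\phi_b}=\sum_{r\ge1}\frac{\big((a-b)^r-(a'-b)^r\big)^2}{r!}.\tag{6}$$

The series follows from $\int\phi_a\phi_{a'}/\phi_b=e^{(a-b)(a'-b)}$. If $a,a',b$ lie in an interval of length $M$, then $|(a-b)^r-(a'-b)^r|\le M^r$, so $v\le e^{M^2}-1$. Averaging over the direction gives a much better bound, which is attained when $x''=x'=-x$ and $\|x\|=1/2$.

**Lemma 2.** *For $x,x',x''\in\mathcal X$ and $t>0$,*

$$\mathbb E\,v\big(\sqrt t\,x^\top u,\ \sqrt t\,x'^\top u;\ \sqrt t\,x''^\top u\big)\le\Psi(t).$$

*Proof.* See Appendix A.2.

Now fix numbers $a_1',a_1,\dots,a_N$ in an interval of length $M$, with $N\ge2$. Let $P$ be the law of the sorted sample of independent variables with densities $\phi_{a_1},\dots,\phi_{a_N}$. Let $P'$ be the same law with $a_1'$ in place of $a_1$, and put $\Lambda=dP'/dP-1$. Define

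$$B_N(C)=\min_{1\le m<N}\Bigg\{\sum_{l=1}^m\frac{NC^{l-1}}{\binom Nl}+\frac{NC^m}{\binom Nm}\Bigg\}.$$

For fixed $c>1$ and $C=O(N^{1/c})$, any fixed $m>c/(c-1)$ shows that $B_N(C)\to1$.

**Lemma 3.** *Let $\alpha\ge2$, $\beta=\sqrt{\alpha-1}$ and $C\ge e^{\beta^2M^2}-1$. With $\bar v=\frac1N\sum_{i=1}^N v(\beta a_1,\beta a_1';\beta a_i)$,*

$$\mathbb E_P(1+\Lambda)^\alpha\le\big(1+B_N(C)\,\bar v/N\big)^{\alpha/2}.$$

*Proof.* See Appendix A.3.

These lemmas give a counterpart of (1) that holds for all parameter values.

**Proposition 2.** *For $\alpha\ge2$ and $\delta\in(0,1)$, put*

$$t=\frac{\alpha-1}{\sigma^2},\qquad y=\min\Big\{1,\frac2{d-1}\log\frac{2k(n+1)}\delta\Big\},\qquad C=e^{ty}-1,$$

*and $\kappa=B_n(C)\big(1+B_n(C)\,C/n\big)^{\alpha/2-1}$. Then $\mathcal S$ is $(\varepsilon,\delta)$-DP with*

$$\varepsilon=\frac{\alpha\kappa}{2(\alpha-1)}\,\frac kn\,\Psi(t)+\frac{\log(2/\delta)}{\alpha-1}.$$

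*Proof.* Fix two neighbors, and let $P,P'$ be the laws of one direction $u$ together with its sorted column. Let $\mathcal G$ be the event that all $n+1$ records involved satisfy $|x^\top u|\le\sqrt y/2$. By (4), $\mathbb P(\mathcal G^c)\le\delta/(2k)$.

On $\mathcal G$, Lemma 3 applies with $a_i=x_i^\top u/\sigma$ and $M=\sqrt y/\sigma$, and $\bar v\le C$. By convexity, its bound is at most $1+\alpha\kappa\bar v/(2n)$. Lemma 2 then shows that $f=\mathbf 1_{\mathcal G}\,dP'/dP$ satisfies $\mathbb E_Pf^\alpha\le1+\alpha\kappa\Psi(t)/(2n)$. Each error term in Lemma 1 is therefore at most $\delta/2$. ∎

**Remark 1.** Suppose that $\alpha=o(n)$ and $d\sigma^2\ge4(\alpha-1)\log(2k(n+1)/\delta)$. Then $C\le e-1$, $\kappa\to1$ and $\Psi(t)\sim t/d$. The result is (1) with $w(k,\delta/2)$ replaced by $(1+o(1))\,k/(nd)$.

### 3.3 The Exact Noise Level

Proposition 2 leaves a gap when the noise is comparable to the projected data. Closing it requires the upper tail of $\Lambda$.

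**Lemma 4.** *In the setting of Lemma 3, for $\tau\ge1$, $0<\xi\le1$ and $g>0$,*

$$\mathbb E_P(\Lambda-\xi)_+\le\frac8\xi\,\tau^{-g}e^{g(g+1)M^2/2}+\tau\,e^{-N\xi^2/(44\tau)}.$$

*Proof.* See Appendix A.4.

Put $L=\log(k/\delta)$ and $\lambda=2k\log(1/\delta)/(n\varepsilon^2)$. Define two thresholds by

$$\Psi(\sigma_{\rm bulk}^{-2})=\frac1\lambda,\qquad \sigma_{\rm out}^2=\max_{0\le\theta\le L}\ \frac{1-e^{-2(L-\theta)/(d-1)}}{2\big(\sqrt{\theta+\log n}-\sqrt\theta\big)^2}.$$

At the level $\sigma_{\rm bulk}$, the small leaks of the $k$ columns add up to the privacy budget. At the level $\sigma_{\rm out}$, a given column contains an outlier with probability roughly $\delta/k$. An outlier is an entry whose likelihood ratio is about $n$, so that it stands out among $n$ records. The next lemma makes this precise.

**Lemma 5.** *Let $L\ge\log n$ and $c>1$.*

*(a) If $\sigma\ge c^3\sigma_{\rm out}$, there is $g\ge1$ such that, for $\tau=n^{1/c}$,*

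$$\tau^{-g}\,\mathbb Ee^{g(g+1)Y/(2\sigma^2)}\le\frac{c^2}{c^2-1}\,n^{1-c}\,\frac\delta k.$$

*(b) If $\sigma\le\sigma_{\rm out}/c^3$, then for an absolute constant $c_1>0$,*

$$\mathbb P\Big(\frac Y{2\sigma^2}+\frac{\sqrt Y Z}\sigma\ge c\log n\Big)\ge\frac{c_1\,e^{-L/c^2}}{1+L}.$$

*Proof.* See Appendix A.5.

**Theorem 1.** *Fix $\varepsilon>0$ and let $n\to\infty$. Let $d\ge2$, $k\ge1$ and $\delta$ depend on $n$ in any way such that $\delta\to0$ and $\log n\le\log(k/\delta)\le n^{o(1)}$. Then*

$$\sigma_*=(1+o(1))\max\{\sigma_{\rm bulk},\sigma_{\rm out}\}.$$

*Proof.* Sufficiency is proved in Appendix A.6 and necessity in Appendix A.7.

The condition $\log(k/\delta)\ge\log n$ holds under the usual requirement $\delta\le1/n$.

**Corollary 1.** *Suppose in addition that $d/\log(k/\delta)\to\infty$, and put $\gamma=\log(k/\delta)/\log n$. Then*

$$d\sigma_*^2=(1+o(1))\max\Big\{\gamma(\gamma+1),\ \frac{2(1+\lambda)^2}{1+2\lambda}\Big\}.$$

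*Proof.* See Appendix A.8.

For example, take $\delta=n^{-b}$ with $b\ge1$, and $k=\lceil n^a\rceil$. If $0\le a<1$, then $d\sigma_*^2\to(a+b)(a+b+1)$, whatever the value of $\varepsilon$. If $a\ge1$, then $d\sigma_*^2\sim\lambda$. The two terms cross when $k$ is of order $n/\log n$. In comparison, (1) and (2) require $d\sigma^2\ge n\lambda$.

## 4 Use in Distribution Matching

A generator trained with the loss (5) sees the private data only through $\mathcal S(X)$. Our guarantees therefore cover its whole training trajectory. The algorithm is unchanged, and only $\sigma$ is recalibrated.

Reusing released columns costs nothing. If fresh directions are drawn at each iteration, $k$ is their total number. With fixed disjoint batches, $n$ is the batch size and $k$ counts the directions applied to one batch.

Gradients through a network applied to the private records, as in domain adaptation, are not functions of $\mathcal S(X)$ and are not covered. Boundedness is also essential, since sorting does not hide a record that is far from all the others.

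## 5 Related Works

### 5.1 Private Sliced Distances

The closest results are (1) and (2). Sebag et al. (2025) use the smoothed distance in a private gradient flow. Rodríguez-Vítores et al. (2025) privatize Wasserstein gradients, while Ding et al. (2026) and Rosenblatt et al. (2026) perturb aggregate moments. The last three works use different mechanisms. Our lower bound concerns $\mathcal S$, and makes no claim about other mechanisms or about a single evaluation of (5). The conditioning argument in Proposition 1 is standard; see Bu et al. (2021).

### 5.2 Amplification by Shuffling

Amplification by shuffling goes back to Erlingsson et al. (2019) and Cheu et al. (2019), with nearly optimal general bounds by Feldman et al. (2021). The reduction in Lemma 4 is the privacy blanket of Balle et al. (2019). The datasets in our lower bound, where all records but one coincide, are those of Girgis et al. (2021) and Liew and Takahashi (2022).

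Takagi and Liew (2026) give asymptotic upper and lower bounds for one shuffle of a fixed randomizer, with constants that do not match for Gaussian noise. Shvets (2026) identifies a leading constant for binary inputs and finite outputs. Han and Niles-Weed (2024) use orthogonal expansions to compare permutation mixtures with product measures, an idea related to our proof of Lemma 3. These results do not determine $\sigma_*$, which involves many randomly scaled shuffles and the outlier threshold.

## 6 Numerical Illustration

Take $n=60000$, $d=784$ and $k=1000$, which are the sizes used for MNIST by Rakotomamonjy and Ralaivola (2021). Consider one release on the full dataset at $(\varepsilon,\delta)=(1,10^{-5})$.

| Guarantee | Noise standard deviation |
|---|---|
| Bound (1) | requires $\sigma>15$ |
| Bound (2) | requires $\sigma>5.4$ |
| Proposition 2 | $\sigma=0.4$ suffices |

For the last row, choose $\alpha=14$ and use $m=6$ in $B_n$. Then $C<518$, $B_n(C)<1.018$ and $\kappa<1.08$. By (3), $\Psi(t)<0.124$, and hence $\varepsilon<0.95$. Theorem 1 is a limit statement, so Proposition 2 is the result to use as a certificate at a given $n$.

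## 7 Conclusion

We have determined, to first order and in every dimension $d\ge2$, the noise that the private sliced Wasserstein loss needs. It is set either by the accumulated leakage of all projections or by a single outlying entry. With many projections, the variance is $n$ times smaller than earlier bounds require. The exact privacy curve of $\mathcal S$ at finite $n$ remains open.

## Appendix

### A.1 Proof of the tail bounds (4)

Put $b=(d-1)/2$, and let $\mathrm B$ be the beta function. The variable $J(Y)$ has density

$$\frac{e^{-s}}{b\,\mathrm B(1/2,b)\sqrt{1-e^{-s/b}}},\qquad s>0.$$

This is $e^{-s}$ times a decreasing function. Hence $J(Y)$ is stochastically dominated by a standard exponential variable, which gives the upper bound.

Next, $1-e^{-s/b}\le s/b$, and $\sqrt b\,\mathrm B(1/2,b)$ is bounded on $b\ge1/2$. The density is thus at least an absolute constant times $e^{-s}/\sqrt s$. Integrating over $[J(y),J(y)+1]$ gives the lower bound. ∎

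### A.2 Proof of Lemma 2

Put $p=x-x''$ and $p'=x'-x''$. By (6), it suffices to prove, for each $r\ge1$, that

$$R:=\frac{\mathbb E\big((p^\top u)^r-(p'^\top u)^r\big)^2}{\mathbb EY^r}\le1.$$

Let $a=\|p\|$ and $b=\|p'\|$. We may assume $1\ge a\ge b>0$, since the case $b=0$ is immediate. Let $c=p^\top p'/(ab)$.

By homogeneity, replacing $u$ by a standard Gaussian vector in both the numerator and the denominator leaves $R$ unchanged. Wick's formula gives

$$R=a^{2r}+b^{2r}-2a^rb^r\rho.$$

Here $\rho$ is the average of $c^m$ over the perfect matchings of the $2r$ factors, and $m\in\{0,\dots,r\}$ counts the pairs that join $p$ to $p'$. In particular, $\rho\ge c$ if $c\le0$, and $\rho\ge c^r$ if $c\ge0$. There are three cases.

- If $c\le0$, then $R\le a^2+b^2-2abc=\|x-x'\|^2\le1$.
- If $ac\ge b$, then $R\le a^{2r}-b^{2r}\le1$.
- If $0<ac<b$, the triangle $x,x',x''$ is acute. Its circumcircle is then its smallest enclosing circle, so its circumdiameter is at most $1$.

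In the third case, the law of sines gives $a^2+b^2-2abc\le1-c^2$. This says that

$$\begin{pmatrix}1&a&b\\a&1&c\\b&c&1\end{pmatrix}$$

has nonnegative determinant. Its other principal minors are nonnegative too, so it is positive semidefinite. By the Schur product theorem, so is its entrywise $r$-th power. Taking the determinant of that power gives $R\le a^{2r}+b^{2r}-2(abc)^r\le1-c^{2r}$. ∎

### A.3 Proof of Lemma 3

Write $p_i=\phi_{a_i}$, $D_0=\phi_{a_1'}-p_1$, and $D_i=p_i-p_1$ for $i\ge1$. Note that $D_1=0$. Let $W_i=a_i+Z_i$ with independent standard normal $Z_i$, and let $S$ be the sorted sample.

For a sequence $\mathbf i=(i_1,\dots,i_l)$ of distinct indices in $\{1,\dots,N\}$, with $i_0=0$, set

$$G_{\mathbf i}=\prod_{s=1}^l\frac{D_{i_{s-1}}}{p_{i_s}}(W_{i_s}),\qquad R_{\mathbf i}=G_{\mathbf i}\,\frac{D_{i_l}}{p_1}(W_1).$$

Then $\Lambda=\mathbb E[R_\emptyset\mid S]$. Also, $R_{\mathbf i}=0$ whenever $\mathbf i$ contains $1$.

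*An exchange identity.* For $j\notin\mathbf i$, we claim that

$$\mathbb E[R_{\mathbf i}\mid S]=\mathbb E[G_{\mathbf ij}+R_{\mathbf ij}\mid S].\tag{7}$$

If $\mathbf i$ contains $1$, all three variables vanish. If $j=1$, then $G_{\mathbf ij}=R_{\mathbf i}$ and $R_{\mathbf ij}=0$.

In the remaining case, multiply both variables by the joint density $\prod_ip_i(w_i)$. In the coordinates $(w_1,w_j)$, the left side has the factor $D_{i_l}(w_1)\,p_j(w_j)$. The right side has the factor $(p_1+D_j)(w_1)\,D_{i_l}(w_j)=p_j(w_1)\,D_{i_l}(w_j)$. All other factors agree. The two signed densities thus differ by a swap of coordinates, so they have the same integral against every bounded symmetric function. This proves (7).

Let $\bar G_l$ and $\bar R_l$ be the averages over all sequences of length $l$. Averaging and iterating (7) gives, for $1\le m<N$,

$$\Lambda=\mathbb E[F\mid S],\qquad F=\bar G_1+\dots+\bar G_m+\bar R_m.$$

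*The case $\alpha=2$.* Each nonzero $G_{\mathbf i}$ or $R_{\mathbf i}$ is a product of independent centered factors. Terms that involve different sets of variables are therefore orthogonal. The terms of $\bar G_l$ involve $l$ variables, and those of $\bar R_m$ involve $m+1$.

The first factor of each term has second moment $v(a_1,a_1';a_{i_1})$. Every other factor has second moment at most $C$. Group the sequences by their underlying set, and apply Jensen's inequality within each group. This gives

$$\mathbb E\bar G_l^2\le\frac{\mathrm{avg}_{|\mathbf i|=l}\,\mathbb EG_{\mathbf i}^2}{\binom Nl}\le\frac{\bar v\,C^{l-1}}{\binom Nl},\qquad \mathbb E\bar R_m^2\le\frac{\bar v\,C^m}{\binom Nm}.$$

For the best $m$, we obtain $\mathbb EF=0$ and $\mathbb E(1+F)^2\le1+B_N(C)\,\bar v/N$.

*General $\alpha$.* Put $e_A(z)=e^{Az-A^2/2}$. Every factor above has the form $e_A(Z_i)-e_{A'}(Z_i)$, where $A$ and $A'$ are differences of means. The Ornstein–Uhlenbeck operator $T$ with correlation $1/\beta$ acts coordinatewise and maps $e_{\beta A}$ to $e_A$. Hence $F=T\tilde F$, where $\tilde F$ is built in the same way from the means multiplied by $\beta$.

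Nelson's (1973) inequality states that $\|Tf\|_{1+\beta^2}\le\|f\|_2$ for the standard Gaussian measure. Together with conditional Jensen, it yields

$$\|1+\Lambda\|_\alpha\le\|1+F\|_\alpha\le\|1+\tilde F\|_2.$$

The second-moment bound applied to $\tilde F$ finishes the proof. ∎

### A.4 Proof of Lemma 4

Let $\omega=\min_i\phi_{a_i}$. Let $T_1,\dots,T_N$ be independent, with density $\omega$ on $\mathbb R$ and the remaining mass at a symbol $\bot$. Entry $i\ge2$ can be generated by drawing $T_i$ and, if it equals $\bot$, redrawing from the normalized density $\phi_{a_i}-\omega$.

Let $W_1$ be the first entry. Given the multiset $\{W_1,T_2,\dots,T_N\}$, the indices carrying $\bot$ form a uniform subset of $\{2,\dots,N\}$ of known size. The sorted sample is thus obtained from this multiset by a Markov kernel that is the same under $P$ and $P'$.

Put $h=\phi_{a_1}/\omega$ and $h'=\phi_{a_1'}/\omega$, both zero at $\bot$. A bar will denote the average over $T_1,\dots,T_N$. Relative to the law of $\{T_1,\dots,T_N\}$, the multiset has density $\bar h$ under $P$ and $\bar h'$ under $P'$. By post-processing,

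$$\mathbb E_P(\Lambda-\xi)_+=\sup_O\{P'(O)-(1+\xi)P(O)\}\le\mathbb E\big(\bar h'-(1+\xi)\bar h\big)_+.$$

Let $h_\tau=h\mathbf 1\{h\le\tau\}$, and define $h'_\tau$ likewise. Both $h(a_1+Z)$ and $h'(a_1'+Z)$ are at most $e^{M|Z|+M^2/2}$. Hence $\mathbb E(h-h_\tau)$ and $\mathbb E(h'-h'_\tau)$ are at most

$$\rho:=\mathbb P\big(e^{M|Z|+M^2/2}>\tau\big)\le2\tau^{-g}e^{g(g+1)M^2/2}.$$

If $\rho>\xi/4$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise, $\zeta=h'_\tau-(1+\xi)h_\tau$ takes values in $[-2\tau,\tau]$. Its mean is at most $-\xi+2\rho\le-\xi/2$, and its second moment is at most $5\tau$. Bernstein's inequality gives $\mathbb P(\bar\zeta>0)\le e^{-N\xi^2/(44\tau)}$. Therefore

$$\mathbb E\big(\bar h'-(1+\xi)\bar h\big)_+\le\rho+\mathbb E\bar\zeta_+\le\rho+\tau e^{-N\xi^2/(44\tau)},$$

which implies the claim. ∎

### A.5 Proof of Lemma 5

Put $\ell=\log n$ and $\theta(s)=(\ell-s/2)^2/(2s)$. This function is a decreasing bijection from $(0,2\ell]$ to $[0,\infty)$, with inverse $\theta\mapsto2(\sqrt{\theta+\ell}-\sqrt\theta)^2$. The definition of $\sigma_{\rm out}$ thus says that

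$$\min_{0<s\le2\ell}\big\{J(\sigma_{\rm out}^2s)+\theta(s)\big\}=L.$$

Let $s_*$ be a minimizer. Since $\theta'(2\ell)=0$ and $J'>0$, we have $s_*<2\ell$.

**(a)** Put $g_0=\ell/s_*-1/2>0$ and $t_0=-\theta'(s_*)=g_0(g_0+1)/2$. By stationarity, $t_0$ is the slope at $s_*$ of the convex function $s\mapsto J(\sigma_{\rm out}^2s)$. With $\Delta=t_0s_*-J(\sigma_{\rm out}^2s_*)$, the tangent inequality reads

$$t_0y/\sigma_{\rm out}^2\le\Delta+J(y)\qquad(y\ge0).$$

Taking $y=0$ shows that $\Delta\ge0$. Moreover, $g_0\ell-t_0s_*=g_0^2s_*/2=\theta(s_*)$, so $g_0\ell-\Delta=L$. It follows that $g_0\ge1$ and $e^\Delta=n^{g_0}\delta/k$.

Take $g=c^2g_0$. Then

$$\frac{g(g+1)Y}{2\sigma^2}\le\frac{t_0Y}{c^2\sigma_{\rm out}^2}\le\Delta+\frac{J(Y)}{c^2}.$$

By (4), $\mathbb Ee^{J(Y)/c^2}\le c^2/(c^2-1)$. Finally, $\tau^{-g}n^{g_0}=n^{(1-c)g_0}\le n^{1-c}$, which proves (a).

**(b)** Consider the event that $Y\ge\sigma_{\rm out}^2s_*/c^2$ and $Z\ge\sqrt{2\theta(s_*)}/c$. On it, $\sqrt Y/\sigma\ge c^2\sqrt{s_*}$, so

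$$\frac Y{2\sigma^2}+\frac{\sqrt YZ}\sigma\ge\frac{c^4s_*}2+c\Big(\ell-\frac{s_*}2\Big)\ge c\ell.$$

To bound its probability, use (4), the inequality $J(y/c^2)\le J(y)/c^2$, and the fact that $\bar\Phi(z)$ is at least an absolute constant times $e^{-z^2/2}/\sqrt{1+z^2/2}$ for $z\ge0$. The two exponents add up to at most $L/c^2$, and the two square roots multiply to at most $1+L$. ∎

### A.6 Proof of Theorem 1: sufficiency

Fix $c>1$, and let $\sigma=c^3\max\{\sigma_{\rm bulk},\sigma_{\rm out}\}$. Take $g$ and $\tau=n^{1/c}$ from Lemma 5(a), and put $\xi=L^{-3}$. All estimates below are uniform over neighboring datasets, which we take to differ in their first row.

*Trimming.* The range of all $n$ projections is too large for a sharp bound, so we set the extreme ones aside. Define $\eta\in(0,1/2)$ by $(1-2\eta)^2=1/c$, and put $r=\lceil\eta n\rceil$. Given $u$, let $a_i=x_i^\top u/\sigma$ and $a_1'=x_1'^\top u/\sigma$. Among the indices $i\ge2$, remove the $r$ with the smallest $a_i$ and the $r$ with the largest, breaking ties by index. There remain $N=n-2r$ indices, including $1$. Let $M$ be the length of the smallest interval containing their means and $a_1'$.

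Let $P,P'$ be the laws of $u$ together with the sorted noisy entries at the remaining indices, and put $\Lambda=dP'/dP-1$. The full column is recovered by drawing the removed entries and merging them in. This step uses only $u$ and the common rows. It therefore suffices to verify the privacy inequality for $P^{\otimes k}$ and $P'^{\otimes k}$.

Give weight $1$ to $x_1$ and to $x_1'$, and weight $1/r$ to each other record. This defines a measure $\pi$, independent of $u$, with mass at most $2+1/\eta$. At or beyond each endpoint of the interval, the projected measure has mass at least $1$. Hence, for $t>0$,

$$\mathbb Ee^{tM^2}\le\iint\mathbb Ee^{t((x-\tilde x)^\top u)^2/\sigma^2}\,d\pi(x)\,d\pi(\tilde x)\le(2+1/\eta)^2\,\mathbb Ee^{tY/\sigma^2}.$$

By Lemma 5(a),

$$\tau^{-g}\,\mathbb Ee^{g(g+1)M^2/2}=O(n^{1-c}\delta/k).\tag{8}$$

*The discarded mass.* Let $\mathcal G=\{e^{M^2}\le\tau\}$ and $f=\mathbf 1_{\mathcal G}\min\{1+\Lambda,1+\xi\}$. Since $g\ge1$, Markov's inequality bounds $\mathbb P(\mathcal G^c)$ by the left side of (8). Applying Lemma 4 conditionally on $u$ gives

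$$1-\mathbb E_Pf\le\mathbb P(\mathcal G^c)+\mathbb E_P(\Lambda-\xi)_+=O(L^3n^{1-c}\delta/k)+\tau e^{-N\xi^2/(44\tau)}=o(\delta/k).$$

The last step uses $L=n^{o(1)}$ and $\delta/k=e^{-L}$.

*The second moment.* On $\mathcal G$, apply Lemma 3 with $\alpha=2$ and $C=\tau$. Enlarge the sum defining $\bar v$ to all $n$ indices, and then apply Lemma 2. Since $B_N(\tau)\to1$ and $\Psi(\sigma^{-2})\le c^{-6}/\lambda$ by (3),

$$k\,\mathbb E_P[\Lambda^2\mathbf 1_{\mathcal G}]\le B_N(\tau)\frac{kn}{N^2}\Psi(\sigma^{-2})\le(c^{-5}+o(1))\frac{\varepsilon^2}{2\log(1/\delta)}.$$

*Composition.* Let $\alpha=1+2\log(1/\delta)/\varepsilon$, so that $\alpha\to\infty$ and $\alpha\xi\to0$. On $\mathcal G$, we have $\mathbb E_P[f-1\mid u]\le0$, $|f-1|\le|\Lambda|$ and $0\le f\le1+\xi$. Taylor's formula at $1$ gives

$$\mathbb E_Pf^\alpha\le1+\tfrac{\alpha(\alpha-1)}2(1+\xi)^{\alpha-2}\,\mathbb E_P[\Lambda^2\mathbf 1_{\mathcal G}].$$

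Hence $(\mathbb E_Pf^\alpha)^k\le\delta^{-c^{-5}-o(1)}$. As $e^{-(\alpha-1)\varepsilon}=\delta^2$, both error terms in Lemma 1 are $o(\delta)$. Thus $\sigma_*\le c^3\max\{\sigma_{\rm bulk},\sigma_{\rm out}\}$ for large $n$. ∎

### A.7 Proof of Theorem 1: necessity

Fix $c>1$, and let $x_0=(1/2,0,\dots,0)$. Let all rows of $X$ equal $-x_0$, and obtain $X'$ by changing the first row to $x_0$.

After a shift and a scaling that depend only on $u$ and $\sigma$, a column under $X$ consists of $n$ independent standard normal entries. Under $X'$, one entry has mean $A=u_1/\sigma$ instead. Let $P,P'$ be the laws of one direction with its sorted column. With $e_A(z)=e^{Az-A^2/2}$ and entries $Z_1,\dots,Z_n$,

$$1+\Lambda=\frac1n\sum_{i=1}^ne_A(Z_i),\qquad \mathbb E_P\Lambda^2=\frac{\Psi(\sigma^{-2})}n.$$

**The outlier threshold.** Take $\sigma=\sigma_{\rm out}/c^3$, and let $\rho=\mathbb P(e_A(A+Z)\ge n^c)$. Lemma 5(b) shows that $k\rho/\delta=\rho e^L\to\infty$. A change of measure gives $\mathbb P(e_A(Z)\ge n^c)\le\rho n^{-c}$.

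Put $k'=\min\{k,\lfloor1/\rho\rfloor\}$. Let $O$ be the event that one of the first $k'$ columns has an entry $z$ with $e_A(z)\ge n^c$, where $A$ is computed from that column's direction. Then

$$P^{\otimes k}(O)\le k'\rho\,n^{1-c},\qquad P'^{\otimes k}(O)\ge1-(1-\rho)^{k'}\ge k'\rho/2.$$

For large $n$, it follows that

$$P'^{\otimes k}(O)-e^\varepsilon P^{\otimes k}(O)\ge k'\rho/4\ge\tfrac14\min\{k\rho,1/2\}>\delta.$$

So $\sigma_*\ge\sigma_{\rm out}/c^3$.

**The bulk threshold.** Consider those $n$ for which $\sigma_{\rm bulk}\ge c^4\sigma_{\rm out}$. Choose $\sigma$ so that $\Psi(\sigma^{-2})=c^2/\lambda$. By (3), $\sigma\ge\sigma_{\rm bulk}/c\ge c^3\sigma_{\rm out}$, so Lemma 5(a) provides $g$ and $\tau$. Put $\xi=L^{-3}$ and

$$\mu^2=k\,\mathbb E_P\Lambda^2=\frac{c^2\varepsilon^2}{2\log(1/\delta)}.$$

We first approximate $\Lambda$ by a small bounded statistic. Let $\Lambda_1$ be the average of the variables $e_A(Z_i)\mathbf 1\{e_A(Z_i)\le\tau\}$, centered conditionally on $A$ under $P$. Since $g\ge1$ and $\mathbb E[e_A(Z)^{g+1}\mid A]=e^{g(g+1)A^2/2}$,

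$$\mathbb E_P(\Lambda-\Lambda_1)^2\le\frac1n\,\mathbb E\big[e_A(Z)^2\mathbf 1\{e_A(Z)>\tau\}\big]\le\frac{\tau^{1-g}}n\,\mathbb Ee^{g(g+1)Y/(2\sigma^2)}=o(\delta/k).$$

Given $A$, the centered summands of $\Lambda_1$ are bounded by $\tau$ and have variance at most $\tau$. By Bernstein's inequality,

$$\mathbb E_P\big[\Lambda_1^2\mathbf 1\{|\Lambda_1|>\xi\}\big]\le2\tau^2e^{-n\xi^2/(3\tau)}=o(\delta/k).$$

Let $\varphi$ be $\Lambda_1\mathbf 1\{|\Lambda_1|\le\xi\}$ minus its mean under $P$. Then $|\varphi|\le2\xi$ and $k\,\mathbb E_P(\varphi-\Lambda)^2=o(\delta)=o(\mu^2)$.

Let $\Sigma$ be the sum of $\varphi$ over the $k$ columns. Under $P^{\otimes k}$, it has mean zero and variance $\nu^2\sim\mu^2$. Under $P'^{\otimes k}$, its mean is $k\,\mathbb E_P[\varphi\Lambda]\sim\mu^2$, and its variance is

$$\nu^2+k\,\mathbb E_P[\varphi^2\Lambda]-k\,(\mathbb E_P[\varphi\Lambda])^2=\nu^2(1+O(\xi)).$$

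The last step uses $|\varphi|\le2\xi$ and Cauchy–Schwarz.

We now use the Cramér–Feller theorem (Feller, 1943). It states that a sum of independent centered variables, each bounded by $K$ in absolute value and with total variance $1$, exceeds $x$ with probability $(1+o(1))\bar\Phi(x)$, provided that $x\to\infty$ and $x^3K\to0$.

Take $x=\sqrt{2\log(1/\delta)/c}$ and $O=\{\Sigma>\nu x\}$. Under either law, $K=O(\xi/\mu)$, so $x^3K=O(L^2\xi)\to0$. Therefore

$$P^{\otimes k}(O)\sim\bar\Phi(x)=\delta^{1/c+o(1)},\qquad P'^{\otimes k}(O)\sim\bar\Phi(x'),$$

where $x'=\big(x-(1+o(1))\mu\big)(1+O(\xi))$. We have $x\mu=\sqrt c\,\varepsilon$, $\mu\to0$ and $x^2\xi\to0$. Hence $\bar\Phi(x')/\bar\Phi(x)\to e^{\sqrt c\,\varepsilon}$, and for large $n$,

$$P'^{\otimes k}(O)-e^\varepsilon P^{\otimes k}(O)=\big(e^{\sqrt c\,\varepsilon}-e^\varepsilon+o(1)\big)\bar\Phi(x)>\delta.$$

So $\sigma_*\ge\sigma_{\rm bulk}/c$ for these $n$.

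The two bounds together give $\sigma_*\ge c^{-7}\max\{\sigma_{\rm bulk},\sigma_{\rm out}\}$ for all large $n$. Letting $c\downarrow1$ here and in Appendix A.6 proves the theorem. ∎

### A.8 Proof of Corollary 1

Put $\ell=\log n$. Since $L/d\to0$, the numerator in the definition of $\sigma_{\rm out}^2$ is $(1+o(1))\,2(L-\theta)/d$, uniformly in $\theta$. Thus

$$d\sigma_{\rm out}^2\sim\ell^{-2}\max_{0\le\theta\le L}\Big(\sqrt{(L-\theta)(\theta+\ell)}+\sqrt{\theta(L-\theta)}\Big)^2=\frac{L(L+\ell)}{\ell^2}=\gamma(\gamma+1).$$

The maximum is bounded by Cauchy–Schwarz, with equality at $\theta=L^2/(2L+\ell)$.

The number $b=2(1+\lambda)^2/(1+2\lambda)$ solves $(1-2/b)^{-1/2}-1=1/\lambda$. By (3), $d\sigma_{\rm bulk}^2\le b$. After passing to subsequences, two cases remain.

If $\lambda\to0$, then $b\to2\le\gamma(\gamma+1)$, and the claim follows.

If $\lambda$ stays away from $0$, then $b\ge b_0$ for some $b_0>2$. Since $\mathbb E(dY)^r$ increases to $(2r-1)!!$ as $d\to\infty$, dominated convergence gives

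$$0\le b\Big(\frac1\lambda-\Psi(d/b)\Big)\le\sum_{r\ge1}b_0^{1-r}\,\frac{(2r-1)!!-\mathbb E(dY)^r}{r!}\longrightarrow0.$$

As $b\ge\lambda$, this shows that $\lambda\Psi(d/b)\to1$. The first inequality in (3) then gives $d\sigma_{\rm bulk}^2\sim b$, and Theorem 1 concludes the proof. ∎
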